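\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}

\title{When Can Convex Regularizers Recover Low-Dimensional Patterns under General Loss Functions?\\ A Criterion in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Whether a penalized $M$-estimator recovers the zeros or clusters of a parameter depends on an irrepresentability condition, which links the penalty to the Hessian $C(\theta)$ of the risk. Outside the linear model this Hessian moves with the unknown parameter. We ask when some convex penalty can meet the condition at all parameter values at once.

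We answer this in fixed dimension, for regular convex losses such that $C(\theta)\theta$ is the gradient of a function $J$. In a canonical generalized linear model, $J$ is the Kullback--Leibler divergence to the null model. Penalties are non-negative, vanish at zero, and depend on the data only through a tuning constant. If $J$ is strictly quasi-convex, then for every finite family of linear patterns and every compact set of parameters, one convex penalty recovers the pattern with limiting probability arbitrarily close to one. Otherwise there are two one-dimensional patterns that no $\sqrt n$-consistent estimator with a convex penalty recovers with limiting probability above $1/2$ for both, however it is tuned.

For logistic regression the criterion holds for all bounded designs when the success probabilities stay in an interval close to $(0.176,0.824)$, and this interval cannot be enlarged. For symmetric log-concave designs it holds at every signal strength. If an unpenalized intercept is added, then among designs with an exponential moment only the elliptical ones allow recovery of every family of patterns.
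\end{abstract}

\section{Introduction}

Non-differentiable penalties are used to discover structure in a parameter, such as which coefficients vanish and which are equal. Given i.i.d.\ observations $Z_1,\dots,Z_n$, a loss $\ell$ and a convex penalty $f$, one computes
\begin{equation}\label{estimator}
\hat\theta_n\in\underset{\theta\in\R^p}{\operatorname{argmin}}\; G_n(\theta)+\lambda_n f(\theta),
\qquad G_n(\theta)=\frac1n\sum_{i=1}^n\ell(Z_i,\theta).
\end{equation}
As in \cite{GSST,HWBK}, we call such a structure a \emph{pattern}.

For a given penalty, pattern recovery is well understood. It is governed by the irrepresentability condition, found for the Lasso in \cite{ZY,Zou} and extended to other penalties in \cite{LST,VPF,GSST}. Hejn\'y, Wallin and Bogdan \cite{HWB} derived the limiting distribution of the pattern for polyhedral penalties and general losses, with $p$ fixed and $\lambda_n=\alpha n^{-1/2}$. They show that the pattern of $\theta_0$ is recovered with limiting probability at least $1-2e^{-c\alpha^2}$ if
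\begin{equation}\label{IC}
C(\theta_0)\langle U_{\theta_0}\rangle\cap\operatorname{ri}(\partial f(\theta_0))\neq\emptyset ,
\end{equation}
where $C(\theta_0)$ is the Hessian of the risk and $\langle U_{\theta_0}\rangle$ is the pattern space. When \eqref{IC} fails, the usual remedies are two-step methods \cite{Zou,HWBK} and non-convex penalties \cite{LW}.

These results leave open whether the fault lies with the chosen penalty or with convexity itself. Optimization over whole classes of convex penalties has been studied for the estimation error in Gaussian linear models \cite{CM} and for noiseless recovery \cite{TGV}. Pattern recovery under a general loss has a difficulty absent from both: the matrix in \eqref{IC} depends on $\theta_0$, while the penalty must be chosen without knowing $\theta_0$.

Our main result, Theorem~\ref{main}, is a necessary and sufficient condition. We keep $p$ fixed and consider regular convex losses with $C(\theta)\theta=\nabla J(\theta)$ for some function $J$. This covers generalized linear models (GLMs) and Huber and quantile regression with independent noise. Convex penalties can recover every finite family of linear patterns, on every compact set of parameters and with $\sqrt n$-consistent estimators, if and only if $J$ is strictly quasi-convex. The positive half uses one penalty, which depends on the model, the family and the compact set. The negative half allows the penalty to change with $n$ and $\lambda_n$ to be any function of the data, so it identifies models in which one must leave the class \eqref{estimator}. We know of no earlier criterion of this kind.

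We then evaluate the criterion. In a canonical GLM with cumulant function $\psi$, it holds for all bounded designs exactly when $\eta\ddot\psi(\eta)$ is strictly increasing on the permitted range of the linear predictor (Corollary~\ref{glm}). In logistic regression it holds on all of $\R^p$ for symmetric log-concave designs (Theorem~\ref{logconcave}), and fails on $\R^p$ for discrete ones (Example~\ref{atoms}). Theorem~\ref{rigid} treats logistic regression with an unpenalized intercept, and with norm penalties and symmetric designs. Among designs with an exponential moment, only elliptical ones then allow recovery of every family.

The paper is organized as follows. Section~1.1 explains the criterion and Section~1.2 states the assumptions. Section~2 introduces the margin of a convex function. Section~3 contains the main results and their proofs. Section~4 applies them to regression models, Section~5 treats intercepts and norms, and Section~6 is a discussion.

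\subsection{Overview of the criterion}

Consider logistic regression in which the covariate vector equals $(2,3)$ or $(3,2)$ with equal probability. At $\theta_0=(1,0)$ we have $C_{12}/C_{11}\approx1.09$, so a weighted Lasso must penalize the second coefficient more than the first. At $\theta_0=(0,1)$ it must do the opposite. We shall see that this conflict defeats every convex penalty.

The reason is geometric. If the pattern space is the line through $\theta$, then \eqref{IC} asks for a subgradient of $f$ parallel to $C(\theta)\theta=\nabla J(\theta)$. The sublevel sets of $f$ must therefore touch those of $J$ along every line that is to be recovered. The former are convex, which constrains the latter.

The converse is harder. The penalty needs a kink along each of many intersecting subspaces, and the required orientation of each kink changes with $\theta$. Moreover, a strictly quasi-convex function need not be an increasing transform of a convex one \cite{Kannai}, so we cannot simply perturb such a transform of $J$. We build the penalty one level set at a time.

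\subsection{Model assumptions and notation}

Fix $p\ge2$ and an open convex set $\Omega\subset\R^p$ containing $0$. The observations have law $\P_{\theta_0}$ for some $\theta_0\in\Omega$. We assume:
\begin{itemize}
\item[A1)] The map $\theta\mapsto\ell(z,\theta)$ is finite and convex on $\R^p$.
\item[A2)] For every $\theta_0\in\Omega$ and $u\in\R^p$, under $\P_{\theta_0}$,
\[
n\big(G_n(\theta_0+u/\sqrt n)-G_n(\theta_0)\big)=\tfrac12u^TC(\theta_0)u-u^TW_n+o_p(1),
\]
where $W_n$ converges in distribution to $W\sim\mathcal N(0,C_\triangle(\theta_0))$. The matrices $C$ and $C_\triangle$ are positive definite, and $C_\triangle$ is locally bounded.
\item[A3)] The map $C$ is locally Lipschitz on $\Omega$, and $\Gamma(\theta):=C(\theta)\theta$ is the gradient of a function $J$ with $J(0)=0$.
\end{itemize}
The expansion in A2 is standard for convex losses \cite{Niemiro}; see also Lemma~2.5 in \cite{HWB}. Some sharper statements use one more condition:
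\begin{itemize}
\item[S)] The loss is $C^2$ in $\theta$, and near each $\theta_0$ its Hessian has a $\P_{\theta_0}$-integrable envelope.
\end{itemize}

We call $J$ the \emph{information function}. It increases strictly along rays from $0$, since $\theta^T\Gamma(\theta)>0$ for $\theta\ne0$. It is \emph{quasi-convex} if its sublevel sets are convex. It is \emph{strictly quasi-convex} if $J(\xi)<\max\{J(a),J(b)\}$ whenever $\xi$ lies strictly between distinct points $a,b\in\Omega$.

In the regression models we consider, $Z=(y,x)$, the loss depends on $\theta$ through $x^T\theta$, and there is a positive curvature function $w$ with
\begin{equation}\label{index}
C(\theta)=\E[w(x^T\theta)xx^T],\qquad J(\theta)=\E[h(x^T\theta)],\qquad h(\eta)=\int_0^\eta t\,w(t)\,dt .
\end{equation}
For the canonical GLM loss $\psi(x^T\theta)-yx^T\theta$ we have $w=\ddot\psi$. With unit dispersion, $J(\theta)$ is then the Kullback--Leibler divergence $\mathrm{KL}(\P_\theta\|\P_0)$.

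Let $\cL$ be a finite family of linear subspaces of $\R^p$. The \emph{pattern} and the \emph{pattern space} of $\theta$ are
\[
I_\cL(\theta)=\{L\in\cL:\theta\in L\},\qquad L(\theta)=\bigcap_{L\in I_\cL(\theta)}L,
\]
where an empty intersection is $\R^p$. Coordinate hyperplanes give variable selection. The hyperplanes $(v_i-v_j)^\perp$ cover the patterns that \cite{HWB} attaches to $\max_iv_i^T\theta$: a point close to $\theta_0$ with the same $I_\cL$ has the same maximizing indices. This includes the Lasso, Fused Lasso and SLOPE patterns.

A \emph{penalty} is a convex function $f:\R^p\to[0,\infty)$ with $f(0)=0$. A \emph{convex procedure} is a sequence of minimizers of $G_n+\lambda_nf_n$, where the $f_n$ are non-random penalties and $\lambda_n\ge0$ is an arbitrary function of the data. Minimizers need only exist with probability tending to one. We write $\phi'(\xi;v)$ for the directional derivative of a convex function, and $v\perp_AL$ if $v^TAl=0$ for all $l\in L$.

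\section{Margins of convex functions}

We first record that for convex losses the expansion in A2 can be differentiated.

\begin{lemma}\label{expansion}
Assume A1 and A2. For every $R$, uniformly over $\|\theta-\theta_0\|\le R/\sqrt n$ and $s\in\partial G_n(\theta)$,
\begin{equation}\label{score}
s=C(\theta_0)(\theta-\theta_0)-n^{-1/2}W_n+o_p\big(n^{-1/2}+\|\theta-\theta_0\|\big).
\end{equation}
Under S, this holds uniformly over $\|\theta-\theta_0\|\le\delta_n$ for every $\delta_n\to0$.
\end{lemma}

\begin{proof}
Put $C=C(\theta_0)$ and $V_n(u)=n(G_n(\theta_0+u/\sqrt n)-G_n(\theta_0))+u^TW_n$. These convex functions converge pointwise in probability to $u^TCu/2$, and hence uniformly on compact sets \cite{Pollard}. Suppose the difference is at most $\varepsilon\le1$ on the ball of radius $R+1$. For $\|u\|\le R$, $g\in\partial V_n(u)$ and a unit vector $e$,
\[
\sqrt\varepsilon\,g^Te\le V_n(u+\sqrt\varepsilon e)-V_n(u)\le\sqrt\varepsilon\,e^TCu+\varepsilon\|C\|/2+2\varepsilon .
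\]
Thus $\|g-Cu\|\le(2+\|C\|)\sqrt\varepsilon$, which gives \eqref{score}. Under S, integrate the Hessian of $G_n$ from $\theta_0$ to $\theta$ and use the uniform law of large numbers.
\end{proof}

\begin{definition}
The \emph{margin} of a finite convex function $\phi$ at $\xi\in\Omega$ is
\[
\mu_\phi(\xi)=\inf\big\{\phi'(\xi;v):\ L\in I_\cL(\xi),\ v\perp_{C(\xi)}L,\ \|v\|=1\big\},
\]
with $\inf\emptyset=\infty$.
\end{definition}

A positive margin means that $\partial\phi(\xi)+C(\xi)L$ contains a neighborhood of $0$ for each $L\in I_\cL(\xi)$. It is thus a quantitative form of \eqref{IC} in which the patterns are prescribed separately from the penalty. We use three elementary properties.
\begin{itemize}
\item[M1)] For $a,b>0$ we have $\mu_{a\phi+b\chi}\ge a\mu_\phi+b\mu_\chi$.
\item[M2)] If $\phi=\max_k\phi_k$ is a finite maximum and $\phi_k$ is \emph{active} at $\xi$, meaning $\phi_k(\xi)=\phi(\xi)$, then $\mu_\phi(\xi)\ge\mu_{\phi_k}(\xi)$.
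\item[M3)] If $v\perp_AL$, then the $B$-orthogonal projection of $v$ onto $L$ has norm at most $\|A-B\|\|v\|/\lambda_{\min}(B)$. Since $\phi'(\xi;\cdot)$ is Lipschitz, locally uniformly in $\xi$, a small change of $C(\xi)$ costs only a small amount of margin.
\end{itemize}

\begin{lemma}\label{recovery}
Let $G_n$ be convex and satisfy \eqref{score}, and let $C$ be continuous. Suppose $\mu_f\ge m>0$ near $\theta_0$. Then the estimator \eqref{estimator} with $\lambda_n=\alpha n^{-1/2}$ is $\sqrt n$-consistent, and
\[
\liminf_{n\to\infty}\P_{\theta_0}\big[I_\cL(\hat\theta_n)=I_\cL(\theta_0)\big]\ge\P[\|W\|<\alpha m]\ge1-2\exp\Big(-\frac{\alpha^2m^2}{4\operatorname{tr}C_\triangle(\theta_0)}\Big).
\]
\end{lemma}

\begin{proof}
The penalty is Lipschitz near $\theta_0$. By \eqref{score}, for large $R$ the objective has positive outward derivative on the sphere $\|\theta-\theta_0\|=R/\sqrt n$, with high probability. By convexity, minimizers then exist and lie inside this sphere. In particular $\hat\theta_n$ avoids all $L\notin I_\cL(\theta_0)$ with probability tending to one.

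Fix $L\in I_\cL(\theta_0)$ and write $\hat\theta_n=\bar\theta+v$ with $\bar\theta\in L$ and $v\perp_{C(\theta_0)}L$. Then $\bar\theta=\theta_0+O_p(n^{-1/2})$. By M3,
\[
f(\hat\theta_n)-f(\bar\theta)\ge f'(\bar\theta;v)\ge(m-o_p(1))\|v\|.
\]
For $s\in\partial G_n(\bar\theta)$, \eqref{score} and $v^TC(\theta_0)(\bar\theta-\theta_0)=0$ give
\[
G_n(\hat\theta_n)-G_n(\bar\theta)\ge s^Tv\ge-n^{-1/2}(\|W_n\|+o_p(1))\|v\| .
\]
Optimality of $\hat\theta_n$ yields $(\alpha m-\|W_n\|-o_p(1))\|v\|\le0$. So $v=0$ for all these $L$ when $\|W_n\|<\alpha m-o_p(1)$. The tail bound follows from $\E\exp(\|W\|^2/(4\operatorname{tr}C_\triangle))\le\sqrt2$.
\end{proof}

The next lemma deals with a constant Hessian. We do not claim it as new. It follows from the theorem of G\"unt\"urk and Thao \cite{GT} that iterated projections onto finitely many subspaces have uniformly bounded length, and it is closely related to Meshulam's theorem \cite{Meshulam}. Appendix~\ref{app seminorm} gives a short direct proof.

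\begin{lemma}\label{seminorm}
Let $A$ be positive definite and let $L_0$ be the intersection of the members of $\cL$. There is a seminorm $N$ with kernel $L_0$ such that $N(\xi+v)\ge N(\xi)+\|v\|$ whenever $\xi\in L\in\cL$ and $v\perp_AL$.
\end{lemma}

Apply this to $A=C(\theta)$ and the family $I_\cL(\theta)$, and use M3. For each $\theta\in\Omega$ we obtain a seminorm $N_\theta$ and an open neighborhood $U_\theta\subset\Omega$ of $\theta$ such that
\begin{equation}\label{local}
N_\theta=0\text{ on }L(\theta),\qquad I_\cL(\xi)\subset I_\cL(\theta)\ \text{ and }\ \mu_{N_\theta}(\xi)\ge\tfrac12\quad\text{for }\xi\in U_\theta .
\end{equation}
There is thus no local obstruction to recovery. The question is whether these local solutions fit into one convex function.

\section{The criterion for pattern recovery}

\subsection{Main results}

\begin{theorem}\label{main}
Assume A1--A3. The following are equivalent.
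\begin{itemize}
\item[a)] $J$ is strictly quasi-convex on $\Omega$.
\item[b)] For every finite family $\cL$ and every compact $K\subset\Omega$, there are a penalty $f$ and $c>0$ with the following property. For all $\theta_0\in K$ and $\alpha>0$, the estimator \eqref{estimator} with $\lambda_n=\alpha n^{-1/2}$ is $\sqrt n$-consistent and
\begin{equation}\label{success}
\liminf_{n\to\infty}\P_{\theta_0}\big[I_\cL(\hat\theta_n)=I_\cL(\theta_0)\big]\ge1-2e^{-c\alpha^2}.
\end{equation}
\item[c)] There is no linearly independent pair $a,b\in\Omega$ such that every convex procedure that is $\sqrt n$-consistent at $a$ and $b$ satisfies
\begin{equation}\label{failure}
\limsup_{n\to\infty}\ \min\big\{\P_a[\hat\theta_n\in\R a],\ \P_b[\hat\theta_n\in\R b]\big\}\le\tfrac12 .
\end{equation}
\end{itemize}
Moreover, if S holds and $J$ is not quasi-convex, then for some linearly independent $a,b\in\Omega$, \eqref{failure} holds for every convex procedure that is consistent at $a$ and $b$, at any rate.
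\end{theorem}

In a basis that contains $a$ and $b$, \eqref{failure} is a failure of variable selection with a single non-zero coefficient. Theorem~\ref{main} rests on a construction and an obstruction.

\begin{theorem}\label{construction}
Let $C$ be positive definite and satisfy A3, and let $J$ be strictly quasi-convex on $\Omega$. For every finite family $\cL$ and every compact $K\subset\Omega$ there is a penalty $f$ with $\inf_K\mu_f>0$.
\end{theorem}

We state the obstruction for two arbitrary laws, and with a scale factor $r$, for use in Section~5.

\begin{proposition}\label{obstruction}
Let $a,b$ be linearly independent. Let $G_n$ be finite and convex and satisfy \eqref{score} at $a$ under $\P_a$ and at $b$ under $\P_b$, with Hessians $C_a,C_b$ and non-degenerate centered Gaussian limits. Suppose that
\begin{equation}\label{cycle}
a^TC_a(rb-a)\ge0,\qquad b^TC_b(a/r-b)\ge0
\end{equation}
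with $r=1$. Then \eqref{failure} holds for every convex procedure that is $\sqrt n$-consistent under both laws. If both inequalities are strict and \eqref{score} holds on all shrinking neighborhoods, consistency suffices. For procedures with positively homogeneous penalties, any $r>0$ may be used.
\end{proposition}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{construction}]
Choose a compact convex set $Q\subset\Omega$ whose interior contains $K\cup\{0\}$. Let $N_0$ and $U_0$ be given by \eqref{local} at $\theta=0$. Choose $0<t_-<t_+$ such that $J>t_-$ on $K\setminus U_0$ and $J<t_+$ on $K$.

\medskip
\textbf{Step 1:} (gauges of the sublevel sets)\\
For $t\in[t_-,t_+]$, let $\gamma_t$ be the gauge of the convex body $B_t=\{\xi\in Q:J(\xi)\le t\}$. It is finite and convex. Since $J$ increases strictly along rays, $\gamma_t(\xi)$ is continuous and monotone in $t$, and hence jointly continuous in $(t,\xi)$. Also $\gamma_{t_-}>1$ on $K\setminus U_0$ and $\gamma_{t_+}<1$ on $K$.

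We claim that there are $\delta_0,M>0$ such that, for all $t\in[t_-,t_+]$ and all $\xi\in K$ with $|\gamma_t(\xi)-1|\le\delta_0$,
\begin{equation}\label{tilt}
|J(\xi)-t|\le M|\gamma_t(\xi)-1|,\qquad \mu_{\gamma_t}(\xi)\ge-M|\gamma_t(\xi)-1| .
\end{equation}
Put $\bar\xi=\xi/\gamma_t(\xi)\in\partial B_t$, so that $\xi-\bar\xi=(\gamma_t(\xi)-1)\bar\xi$. For small $\delta_0$ the point $\bar\xi$ is interior to $Q$. Hence $J(\bar\xi)=t$, which gives the first bound. The only supporting hyperplane of $B_t$ at $\bar\xi$ has normal $\Gamma(\bar\xi)$, so
\[
\nabla\gamma_t(\xi)=\frac{C(\bar\xi)\bar\xi}{\bar\xi^TC(\bar\xi)\bar\xi}.
\]
The denominator is bounded below because $J(\bar\xi)\ge t_-$. If $\xi\in L$ and $v\perp_{C(\xi)}L$, then $\bar\xi\in L$ and $v^TC(\bar\xi)\bar\xi=v^T(C(\bar\xi)-C(\xi))\bar\xi$. The second bound follows because $C$ is Lipschitz on $Q$.

\medskip
\textbf{Step 2:} (a correction on one level set)\\
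For a finite convex function $\phi$, let $\mathcal G(\phi)$ be the open set of points that have a neighborhood on which $\mu_\phi-M|\phi|$ is bounded below by a positive constant. Fix $t\in[t_-,t_+]$ and put $S_t=\{\xi\in K:J(\xi)=t\}$. We construct $\phi$ with $S_t\subset\mathcal G(\phi)$.

Call $\phi$ \emph{good} if $S_t\cap\{\phi\ge0\}\subset\mathcal G(\phi)$. By M2 and continuity,
\begin{equation}\label{maxrule}
\xi\in\mathcal G(\phi_k)\text{ for every $k$ active at }\xi\quad\Longrightarrow\quad\xi\in\mathcal G(\max\nolimits_k\phi_k).
\end{equation}
So finite maxima of good functions are good, as are positive multiples. By compactness it suffices to find, for each $\theta\in S_t$, a good function that is positive at $\theta$. We use downward induction on $\dim L(\theta)$.

First observe that
\begin{equation}\label{support}
\Gamma(\theta)^T(\xi-\theta)<0\qquad\text{for }\xi\in S_t\setminus\{\theta\}.
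\end{equation}
Indeed, the midpoint $\zeta$ of $\xi$ and $\theta$ has $J(\zeta)<t$, and so does $\zeta+\varepsilon\Gamma(\theta)$ for small $\varepsilon>0$. Quasi-convexity gives $\Gamma(\theta)^T(\zeta+\varepsilon\Gamma(\theta)-\theta)\le0$, and $\Gamma(\theta)\ne0$.

By \eqref{support} we can choose $\beta>0$ so small that
\[
T_0(\xi):=\Gamma(\theta)^T(\xi-\theta)+\beta N_\theta(\xi)<0\qquad\text{on }S_t\setminus U_\theta .
\]
Next choose an open neighborhood $V\subset U_\theta$ of $\theta$ on which
\[
M|T_0(\xi)|\le\beta/16,\qquad\|(C(\theta)-C(\xi))\theta\|\le\beta/8 .
\]
If $\xi\in V$, $L\in I_\cL(\xi)$ and $v\perp_{C(\xi)}L$, then $\theta\in L$ by \eqref{local}, so $\Gamma(\theta)^Tv=v^T(C(\theta)-C(\xi))\theta$. Hence $\mu_{T_0}\ge3\beta/8$ on $V$.

Since $N_\theta$ vanishes on $L(\theta)$, the function $T_0$ is negative on the compact set
\[
(S_t\setminus U_\theta)\cup\big((S_t\cap L(\theta))\setminus V\big).
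\]
Choose $0<\sigma\le\beta/(16M)$ such that $T=T_0+\sigma$ is still negative there. Then $T(\theta)>0$ and $V\subset\mathcal G(T)$.

The remaining set $E=\{\xi\in S_t\setminus V:T(\xi)\ge0\}$ is compact and contained in $U_\theta\setminus L(\theta)$. If $E$ is empty, then $T$ is good. This covers the initial case $L(\theta)=\R^p$. Otherwise, \eqref{local} shows that $L(\xi)\supsetneq L(\theta)$ for all $\xi\in E$. By induction and compactness there is a good function $\chi$ that is positive on $E$. After scaling, $\chi>T$ on $E$.

Let $\phi=\max\{T,\chi\}$, and let $\xi\in S_t$ satisfy $\phi(\xi)\ge0$. If $\chi$ is active at $\xi$, then $\xi\in\mathcal G(\chi)$. If $T$ is active, then $\xi\notin E$, so $\xi\in V\subset\mathcal G(T)$. By \eqref{maxrule}, $\phi$ is good, and $\phi(\theta)>0$.

\medskip
\textbf{Step 3:} (letting the level vary)\\
By compactness of $K$, the function obtained for a level $t$ satisfies $\mu_\phi\ge M|\phi|+m_t$ on $\{\xi\in K:|J(\xi)-t|\le2\rho_t\}$, for some $m_t,\rho_t>0$. Cover $[t_-,t_+]$ by finitely many of the intervals $(t-\rho_t,t+\rho_t)$. Combine the corresponding functions by a continuous partition of unity in the level. By M1 we obtain convex functions $\phi_t$, jointly continuous in $(t,\xi)$, and constants $m,\rho>0$ such that
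\begin{equation}\label{family}
\mu_{\phi_t}(\xi)\ge M|\phi_t(\xi)|+m\qquad\text{if }\xi\in K\text{ and }|J(\xi)-t|\le\rho .
\end{equation}
Define the convex functions
\[
\Phi_t=\gamma_t-1+\varepsilon\phi_t,\qquad\text{and put}\quad\delta=\frac{\varepsilon m}{2M}.
\]
The $\phi_t$ are uniformly bounded on $K\cup\{0\}$. For small $\varepsilon>0$ we therefore have
\[
\Phi_t(0)<0\text{ for all }t,\qquad\Phi_{t_-}>0\text{ on }K\setminus U_0,\qquad\Phi_{t_+}<0\text{ on }K .
\]
If $\xi\in K$ and $|\Phi_t(\xi)|\le\delta$, then $|\gamma_t(\xi)-1|\le\delta+\varepsilon|\phi_t(\xi)|$. For small $\varepsilon$ this is at most $\min\{\delta_0,\rho/M\}$. Then \eqref{tilt} and \eqref{family} apply, and
\begin{equation}\label{band}
\mu_{\Phi_t}(\xi)\ge-M\big(\delta+\varepsilon|\phi_t(\xi)|\big)+\varepsilon\big(M|\phi_t(\xi)|+m\big)=\varepsilon m/2 .
\end{equation}
Fix such an $\varepsilon$.

\medskip
\textbf{Step 4:} (assembling the levels)\\
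Choose $t_-=t_0<\dots<t_k=t_+$ with $|\Phi_{t_{j+1}}-\Phi_{t_j}|\le\delta/2$ on $K$. Choose $A_0\ge1$ with $A_0\Phi_{t_0}>N_0$ on $K\setminus U_0$. Then choose successively $A_{j+1}\ge1$ with $A_{j+1}\delta/2>A_j\max_K\Phi_{t_j}$. Set
\[
f=\max\{N_0,\ A_0\Phi_{t_0},\ \dots,\ A_k\Phi_{t_k}\}.
\]
This function is convex and non-negative, and $f(0)=0$.

Let $\xi\in K$. If $N_0$ is active, then $\xi\in U_0$ and $\mu_f(\xi)\ge1/2$. If $A_j\Phi_{t_j}$ is active, then $\Phi_{t_j}(\xi)\ge0$, so $j<k$. Moreover $\Phi_{t_j}(\xi)\le\delta$, since otherwise $\Phi_{t_{j+1}}(\xi)>\delta/2$ and the next term would be larger. By \eqref{band}, $\mu_f(\xi)\ge\varepsilon m/2$.
\end{proof}

The next proof shows that the two laws force opposite rankings of the same two points. This is the classical argument from the theory of revealed preference, where rapidly growing weights as in Step~4 are also familiar; see \cite{Afriat}. The value $1/2$ comes from the symmetry of the noise, as in \cite{GSST}.

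\begin{proof}[Proof of Proposition~\ref{obstruction}]
Choose $\delta_n\downarrow0$ such that the relative error of $\hat\theta_n$ is at most $\delta_n$ with probability tending to one under both laws. Work under $\P_a$, on the event that $\hat\theta_n=ta$ with $|t-1|\le\delta_n$. By optimality there is $s\in\partial G_n(ta)$ such that
\begin{equation}\label{kkt}
\lambda_n\big(f_n(\xi)-f_n(ta)\big)\ge-s^T(\xi-ta)\qquad\text{for all }\xi .
\end{equation}
Taking $\xi=0$ gives $s^Ta\le0$.

Write $rb=(1+\kappa)a+v$ with $v^TC_aa=0$. Then $v\ne0$ by linear independence, and $\kappa\ge0$ by \eqref{cycle}. Multiplying \eqref{score} by $a$ shows that $|t-1|=O_p(n^{-1/2}+|s^Ta|)$. Multiplying it by $v$ then gives
\[
s^Tv=-n^{-1/2}v^TW_n+o_p(n^{-1/2}+|s^Ta|).
\]
Hence, uniformly over $|t'-1|\le\delta_n$,
\begin{align*}
s^T(t'rb-ta)&=\big(t'(1+\kappa)-t\big)s^Ta+t's^Tv\\
&=-n^{-1/2}v^TW_n-\kappa|s^Ta|+o_p(n^{-1/2}+|s^Ta|).
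\end{align*}
If $\hat\theta_n$ is $\sqrt n$-consistent, then $s^Ta=O_p(n^{-1/2})$. If $\kappa>0$, the term $-\kappa|s^Ta|$ absorbs $o_p(|s^Ta|)$. In either case
\begin{equation}\label{sign}
\sqrt n\,s^T(t'rb-ta)\le-v^TW_n+o_p(1),
\end{equation}
and the right side is negative with probability tending to $1/2$.

Suppose \eqref{failure} is false. For infinitely many $n$, both probabilities in \eqref{failure} then exceed $1/2$ by a fixed amount. For large such $n$, there is an outcome with $\hat\theta_n=ta$, $|t-1|\le\delta_n$, and a negative right side in \eqref{sign}. By \eqref{kkt}, this number $t$ satisfies
\[
f_n(t'rb)>f_n(ta)\qquad\text{for all }|t'-1|\le\delta_n .
\]
The same argument under $\P_b$ gives a number $t'$ with $|t'-1|\le\delta_n$ and $f_n(ta/r)>f_n(t'b)$. These inequalities contradict each other if $r=1$ or if $f_n$ is positively homogeneous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
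For a)$\Rightarrow$b), apply Theorem~\ref{construction} to a compact neighborhood of $K$, and then Lemmas~\ref{expansion} and~\ref{recovery}. For b)$\Rightarrow$c), take $\cL=\{\R a,\R b\}$, $K=\{a,b\}$ and $\alpha$ large.

Suppose a) fails. Then $J(\xi)\ge\max\{J(\xi_1),J(\xi_2)\}$ for some $\xi$ strictly between $\xi_1$ and $\xi_2$. The mean value theorem gives $a$ strictly between $\xi_1$ and $\xi$, and $b$ strictly between $\xi$ and $\xi_2$, with
\[
\Gamma(a)^T(b-a)\ge0,\qquad\Gamma(b)^T(a-b)\ge0 .
\]
If $J$ is not quasi-convex, both inequalities can be taken strict. The points are linearly independent: if $a=su$ and $b=tu$, then $s(t-s)\ge0$ and $t(s-t)\ge0$, which forces $s=t$. Proposition~\ref{obstruction} now shows that c) fails, and it also gives the last assertion.
\end{proof}

\begin{remark}
In a GLM, letting $f_n$ depend on the observed covariates does not restore consistent recovery. Generate the responses under $a$ and $b$ independently, given common covariates. The two scores are uncorrelated, so both versions of the right side of \eqref{sign} are negative with probability tending to $1/4$. On that event the two recoveries are incompatible, up to an event of probability $o(1)$. The two failure probabilities thus sum to at least $1/4-o(1)$.
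\end{remark}

\section{Examples}

Under A3, $J$ is strictly convex near $0$, because $\Gamma(\theta)-C(0)\theta$ has a small Lipschitz constant there. The criterion therefore always holds for weak signals, and the question is how far it extends. Throughout this section $\E[xx^T]$ is non-singular.

\subsection{Exponential family regression models}

Let $\psi\in C^3(\R)$ with $\ddot\psi>0$. Conditions A1--A3 and S hold if $x$ is bounded. For logistic regression, finite third moments of $x$ suffice.

\begin{corollary}\label{glm}
Consider a canonical GLM and an open interval $D$ containing $0$.
\begin{itemize}
\item[i)] Suppose $\eta\ddot\psi(\eta)$ is strictly increasing on $D$. Then b) of Theorem~\ref{main} holds for every bounded design and every $\Omega$ such that $x^T\theta\in D$ almost surely for $\theta\in\Omega$.
\item[ii)] Otherwise there is a two-point design in $\R^2$, with entries in $D$, such that \eqref{failure} holds at $a=(1,0)$ and $b=(0,1)$ for all $\sqrt n$-consistent convex procedures. If $\eta\ddot\psi(\eta)$ is not even non-decreasing on $D$, it holds for all consistent ones.
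\end{itemize}
\end{corollary}

\begin{proof}
In case i), the function $h$ in \eqref{index} is strictly convex on $D$, so $J$ is strictly convex on $\Omega$. In case ii), choose $s<t$ in $D$ with $s\ddot\psi(s)\ge t\ddot\psi(t)$. These numbers are non-zero and have the same sign. Let $x$ be uniform on $\{(s,t),(t,s)\}$. Then $\E[xx^T]$ is non-singular and
\[
\Gamma(a)^T(b-a)=\Gamma(b)^T(a-b)=\tfrac12(t-s)\big(s\ddot\psi(s)-t\ddot\psi(t)\big)\ge0 .
\]
In the last case the inequality can be taken strict. Apply Proposition~\ref{obstruction}.
\end{proof}

Table~\ref{table} lists the resulting thresholds. The example of Section~1.1 is the logistic case with $(s,t)=(2,3)$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Regression} & $\eta\ddot\psi(\eta)$ & Largest interval $D$ & Range of $\E[y|x]$\\
\hline
Linear & $\eta$ & $\R$ & $\R$\\
\hline
Logistic & $\eta/(4\cosh^2(\eta/2))$ & $(-\eta_*,\eta_*)$ & $\approx(0.176,\,0.824)$\\
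\hline
Poisson & $\eta e^\eta$ & $(-1,\infty)$ & $(1/e,\infty)$\\
\hline
\end{tabular}
\caption{Ranges on which convex penalties recover all patterns for all bounded designs. Here $\eta_*\approx1.543$ solves $\eta\tanh(\eta/2)=1$.}\label{table}
\end{table}

\subsection{Logistic regression with strong signals}

Beyond the threshold $\eta_*$, the answer depends on the design.

\begin{example}\label{atoms}
Suppose the law of $x$ has two linearly independent atoms $x_1,x_2$, as every discrete design does. For the logistic loss, $h(\eta)$ increases to $\log2$ as $|\eta|\to\infty$, so $\sup J=\P[x\ne0]\log2$. On the hyperplane $x_i^\perp$, the function $J$ is below this supremum by at least $\P[x=x_i]\log2$. The convex hull of the two hyperplanes is $\R^p$, so $J$ is not quasi-convex on $\R^p$. Hence some pair of lines satisfies \eqref{failure} for all consistent convex procedures.
\end{example}

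\begin{theorem}\label{logconcave}
Let $x$ have an even log-concave density. Let the curvature $w$ in \eqref{index} be positive, even, log-concave and non-constant. Then $J$ is strictly quasi-convex on $\R^p$. In particular, b) of Theorem~\ref{main} holds with $\Omega=\R^p$ for logistic regression with any such design.
\end{theorem}

The proof is in Appendix~\ref{app busemann}. It follows Ball's functional form \cite{Ball} of Busemann's inequality on central sections of convex bodies \cite{Busemann}, and rules out the case of equality.

\subsection{Robust regression}

Let $y=x^T\theta_0+\varepsilon$ with $\varepsilon$ independent of $x$. For the Huber and quantile losses, under the conditions of Section~5.2 in \cite{HWB}, A2 holds with a constant curvature. It equals $\P[|\varepsilon|<k]$, which we assume positive, for the Huber loss with parameter $k$. For the quantile loss it equals the noise density at zero. Thus $J$ is a positive definite quadratic form, and the criterion holds on $\R^p$. The obstruction comes from curvature that depends on the signal, and not from a lack of smoothness.

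\section{Unpenalized intercepts and norm penalties}

The penalty of Theorem~\ref{construction} acts on all coordinates, and its level sets change shape with the level. In practice the intercept is left unpenalized and the penalty is often a norm. For logistic regression, either restriction leaves very few designs that allow recovery of every family, even for weak signals.

With an intercept $\nu$, we let $G_n(\theta)$ be the empirical loss minimized over $\nu$, and the penalty acts on the slopes $\theta$. We call $x$ \emph{elliptical} if $\Sigma^{-1/2}(x-\E x)$ has an orthogonally invariant law, where $\Sigma$ is the covariance matrix of $x$.

\begin{theorem}\label{rigid}
Consider logistic regression with $\Sigma$ non-singular and $\E e^{\varepsilon\|x\|}<\infty$ for some $\varepsilon>0$.
\begin{itemize}
\item[i)] Suppose the model has an unpenalized intercept and $x$ is not elliptical. In any open interval of intercepts and any neighborhood of zero slope, there are parameters $(\nu,a)$ and $(\nu',b)$, with $a,b$ linearly independent, at which \eqref{failure} holds for every consistent convex procedure.
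\item[ii)] Suppose the model has no intercept and $x$ is symmetric about $0$ but not elliptical. Every neighborhood of $0$ contains linearly independent $a,b$ at which \eqref{failure} holds for every consistent convex procedure with positively homogeneous penalties.
\item[iii)] Suppose $x$ is elliptical, and centered if there is no intercept. For every $\cL$ there are a norm and $c>0$ for which \eqref{success} holds at all parameter values.
\end{itemize}
\end{theorem}

Part iii) reflects the known insensitivity of regression directions to the link function under elliptical designs \cite{LD}. The new content is the converse in i) and ii). For example, for the uniform design on a centered cube, Theorem~\ref{logconcave} provides a convex penalty for every family of patterns, whereas for some families no norm will do.

\begin{proof}
We may assume that $\E x=0$ and $\Sigma=I$. Centering leaves the profiled loss unchanged and moves the intercept only slightly when the slope is small.

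With an intercept, apply Lemma~\ref{expansion} to the joint parameter. The profiled intercept is consistent along every consistent sequence of slopes, because its score is monotone. Eliminating it gives \eqref{score} on all shrinking neighborhoods, with
\[
C_\nu(\theta)=\E[wxx^T]-\frac{\E[wx]\E[wx]^T}{\E[w]},\qquad w=w(\nu+x^T\theta),
\]
and $C_\triangle=C_\nu(\theta)$. Without an intercept, set $\nu=0$ and omit the second term. Write $\Gamma_\nu(\theta)=C_\nu(\theta)\theta$.

\medskip
\textbf{Step 1:} (elliptical designs)\\
The matrix $C_\nu(\theta)$ commutes with every orthogonal map that fixes $\theta$. It therefore has the form $c_1I+c_2\theta\theta^T$ and preserves every subspace containing $\theta$. Apply Lemma~\ref{seminorm} with $A=I$, after adding $\{0\}$ to $\cL$. The resulting norm has margin at least $1$ everywhere, for every $\nu$. Since $C_\triangle\preceq I/4$, Lemma~\ref{recovery} gives iii).

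\medskip
\textbf{Step 2:} (the direction of $\Gamma_\nu$ for other designs)\\
Suppose that $\E[(v^Tx)(u^Tx)^j]=0$ for all $j$ and all orthonormal $u,v$. Then each polynomial $u\mapsto\E(u^Tx)^{j+1}$ is constant on the unit sphere. The moments of $x$ are orthogonally invariant, and they determine its law, so $x$ is elliptical. This is a moment form of Eaton's characterization \cite{Eaton}.

Thus, in i) and ii), there are orthonormal $u,v$ and $k\ge1$ such that
\[
\E[(v^Tx)(u^Tx)^j]=0\ \text{ for }0\le j\le k,\qquad m:=\E[(v^Tx)(u^Tx)^{k+1}]\ne0 .
\]
All derivatives of $w$ are bounded. Taylor's formula gives $\E[w(\nu+tu^Tx)v^Tx]=O(t^{k+1})$ as $t\downarrow0$, and in both models
\begin{equation}\label{direction}
\frac{v^T\Gamma_\nu(tu)}{u^T\Gamma_\nu(tu)}=\frac m{k!}\,\frac{w^{(k)}(\nu)}{w(\nu)}\,t^k+O(t^{k+1}).
\end{equation}

\medskip
\textbf{Step 3:} (two incompatible parameters)\\
For i), note that $w^{(k)}(\nu)/w(\nu)$ is a polynomial of degree $k$ in $e^\nu/(1+e^\nu)$. It takes different values at some $\nu,\nu'$ in the given interval. By \eqref{direction}, $\Gamma_\nu(a)$ and $\Gamma_{\nu'}(a)$ are linearly independent for $a=tu$ with $t$ small. Choose $d$ with
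\[
\Gamma_\nu(a)^Td>0>\Gamma_{\nu'}(a)^Td .
\]
The vector $d$ is not a multiple of $a$, since both $\Gamma_\nu(a)$ and $\Gamma_{\nu'}(a)$ have positive inner product with $a$. For $b=a+\varepsilon d$ with $\varepsilon>0$ small, \eqref{cycle} holds strictly with $r=1$.

For ii), symmetry forces $k$ to be even. Then $w^{(k)}(0)\ne0$, because all odd Taylor coefficients of $\tanh$ are non-zero. By \eqref{direction}, $\Gamma_0(a)$ and $\Gamma_0(a/2)$ are linearly independent for $a=tu$ with $t$ small. Choose $d$ with $\Gamma_0(a)^Td>0>\Gamma_0(a/2)^Td$. For $b=(a+\varepsilon d)/2$ with $\varepsilon>0$ small, \eqref{cycle} holds strictly with $r=2$. In both cases Proposition~\ref{obstruction} applies.
\end{proof}

\section{Discussion}

The irrepresentability condition is usually read as a property of a penalty and a design. Under A1--A3, the possibility of meeting it with some convex penalty, for every finite family of patterns, is a property of the model alone: the sublevel sets of the information function must be strictly convex. When they are not, no choice of weights and no tuning rule removes the obstruction. This gives a precise reason for the two-step methods studied in \cite{HWBK,HWB}, which lie outside the class of convex procedures considered here.

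The results have limitations. The dimension is fixed. Theorem~\ref{construction} is an existence result: the penalty depends on the law of the design, and we give no bound on its complexity or on the bias it causes. The criterion concerns all families of patterns, so for one given family it is sufficient but need not be necessary. For instance, with independent random signs as covariates, the Lasso has positive margin for the coordinate hyperplanes at every parameter, although Example~\ref{atoms} applies. Likewise, the two lines in Theorem~\ref{rigid} depend on the design and may be close to each other. It would be interesting to find a criterion for a single prescribed family, and to treat losses for which $C(\theta)\theta$ is not a gradient.

\begin{thebibliography}{99}
\small
\bibitem{Afriat} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{Internat. Econom. Rev.}, 8:67--77, 1967.
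\bibitem{Ball} K.~Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.}, 88:69--84, 1988.
\bibitem{Busemann} H.~Busemann. A theorem on convex bodies of the Brunn--Minkowski type. \emph{Proc. Natl. Acad. Sci. USA}, 35:27--31, 1949.
\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50:170--196, 2022.
\bibitem{Eaton} M.~L. Eaton. A characterization of spherical distributions. \emph{J. Multivariate Anal.}, 20:272--276, 1986.
\bibitem{GSST} P.~Graczyk, U.~Schneider, T.~Skalski, and P.~Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158.
\bibitem{GT} C.~S. G\"unt\"urk and N.~T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.
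\bibitem{HWB} I.~Hejn\'y, J.~Wallin, and M.~Bogdan. Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.
\bibitem{HWBK} I.~Hejn\'y, J.~Wallin, M.~Bogdan, and M.~Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.
\bibitem{Kannai} Y.~Kannai. Concavifiability and constructions of concave utility functions. \emph{J. Math. Econom.}, 4:1--56, 1977.
\bibitem{LST} J.~D. Lee, Y.~Sun, and J.~E. Taylor. On model selection consistency of regularized M-estimators. \emph{Electron. J. Stat.}, 9:608--642, 2015.
\bibitem{LD} K.-C. Li and N.~Duan. Regression analysis under link violation. \emph{Ann. Statist.}, 17:1009--1052, 1989.
\bibitem{LW} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45:2455--2482, 2017.
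\bibitem{Meshulam} R.~Meshulam. On products of contractions. \emph{Discrete Math.}, 154:307--310, 1996.
\bibitem{Niemiro} W.~Niemiro. Asymptotics for $M$-estimators defined by convex minimization. \emph{Ann. Statist.}, 20:1514--1533, 1992.
\bibitem{Pollard} D.~Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7:186--199, 1991.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.
\bibitem{VPF} S.~Vaiter, G.~Peyr\'e, and J.~Fadili. Model consistency of partly smooth regularizers. \emph{IEEE Trans. Inform. Theory}, 64:1725--1737, 2018.
\bibitem{ZY} P.~Zhao and B.~Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.}, 7:2541--2563, 2006.
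\bibitem{Zou} H.~Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 101:1418--1429, 2006.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{seminorm}}\label{app seminorm}

After a linear change of variables and a rescaling of $N$, we may take $A=I$. We use induction on the number of subspaces. If $L_0$ is the whole space, in particular if the family is empty, take $N=0$. Otherwise, by composing with the projection onto $L_0^\perp$, we may assume $L_0=\{0\}$.

For a unit vector $u$, the subspaces containing $u$ form a proper subfamily. Let $N^u$ be its seminorm, given by induction. Choose $r_u>1$ with $r_u\|P_Lu\|<1$ for all $L\in\cL$ that do not contain $u$, where $P_L$ is the orthogonal projection. The open caps $\{\xi:r_uu^T\xi>1\}$ cover the unit sphere. Let $F$ index a finite subcover and put
\[
N(\xi)=\max_{u\in F}\big\{R\,r_u|u^T\xi|+N^u(\xi)\big\},\qquad R\ge1 .
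\]
This is a norm with $N(\xi)\ge R\|\xi\|$, which proves the claim at $\xi=0$.

Now let $0\ne\xi\in L$. A term with $u\notin L$ is at most $R\,r_u\|P_Lu\|\|\xi\|+N^u(\xi)$. For $R$ large this is less than $R\|\xi\|$, uniformly in $\xi$, $u$ and $L$. The maximum is therefore attained at some $u\in L$. For $v\perp L$ we have $u^Tv=0$, and so
\[
N(\xi+v)\ge R\,r_u|u^T\xi|+N^u(\xi+v)\ge N(\xi)+\|v\| .
\]
This completes the induction.\qed

\subsection{Proof of Theorem~\ref{logconcave}}\label{app busemann}

\textbf{1. Reduction to the plane.}\\
The function $w$ decays exponentially, so $H(\eta)=\int_{|\eta|}^\infty tw(t)\,dt$ is finite, positive and even, and $J(\theta)=H(0)-\E H(x^T\theta)$. For $\eta>0$,
\[
-\frac{H(\eta)}{H'(\eta)}=\int_0^\infty\frac{\eta+t}{\eta}\cdot\frac{w(\eta+t)}{w(\eta)}\,dt
\]
is strictly decreasing in $\eta$. Since $(\log H)'$ is odd and continuous, $H$ is strictly log-concave on $\R$.

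It suffices to prove that $J(\theta)<\max\{J(\theta+u),J(\theta-u)\}$ for all $\theta$ and $u\ne0$, because then $J$ cannot attain its maximum over a segment at an interior point. If $\theta$ and $u$ are linearly dependent, this follows from strict monotonicity along rays. Otherwise $(x^T\theta,x^Tu)$ has an even log-concave density $q$. Here and below we use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave. The function
\[
k(r,s)=\int H(z+s)\,q(z,r)\,dz
\]
is even and log-concave on $\R^2$. For some $R\in(0,\infty]$ it is positive and continuous on $\{|r|<R\}$ and vanishes on $\{|r|>R\}$. For $j\in\{-1,0,1\}$,
\[
\E H(x^T(\theta+ju))=2F_j,\qquad F_j:=\int_0^Rk(r,jr)\,dr .
\]
We must show that $F_0>\min\{F_1,F_{-1}\}$.

\medskip\noindent
\textbf{2. Strictness in one direction.}\\
Fix $0<r<R$ and write $\bar q=q(\cdot,r)$. Expanding the product shows that
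\begin{align*}
k(r,0)^2-k(r,r)k(r,-r)=\iint_{z<z'}&\big[H(z')H(z+r)-H(z)H(z'+r)\big]\\
&\times\big[\bar q(z')\bar q(z+r)-\bar q(z)\bar q(z'+r)\big]\,dz\,dz' .
\end{align*}
The first bracket is positive and the second is non-negative. The second does not vanish almost everywhere, because a non-zero integrable function is not proportional to its translate by $r$. Hence
\begin{equation}\label{strict}
k(r,0)^2>k(r,r)k(r,-r).
\end{equation}

\medskip\noindent
\textbf{3. Transport.}\\
Let $r_\pm:(0,1)\to(0,R)$ be the quantile functions of the densities $k(r,\pm r)/F_{\pm1}$. They are $C^1$, and $k(r_\pm,\pm r_\pm)\,r_\pm'=F_{\pm1}$. Put
\[
\omega=\frac{r_-}{r_++r_-},\qquad r_0=\frac{2r_+r_-}{r_++r_-}.
\]
Then $(r_0,0)=\omega(r_+,r_+)+(1-\omega)(r_-,-r_-)$, so log-concavity gives
\[
k(r_0,0)\ge k(r_+,r_+)^\omega\,k(r_-,-r_-)^{1-\omega}.
\]
By the inequality of arithmetic and geometric means,
\[
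r_0'=2\big(\omega^2r_+'+(1-\omega)^2r_-'\big)\ge2(\omega r_+')^\omega\big((1-\omega)r_-'\big)^{1-\omega}.
\]
Multiplying these bounds yields
\[
k(r_0,0)\,r_0'\ \ge\ 2\omega^\omega(1-\omega)^{1-\omega}F_1^\omega F_{-1}^{1-\omega}\ \ge\ \min\{F_1,F_{-1}\}.
\]
If $\omega\ne1/2$, the second inequality is strict. If $\omega=1/2$, then $r_+=r_-$ and the first is strict by \eqref{strict}. Since $r_0$ is increasing with values in $(0,R)$, integration over $(0,1)$ gives $F_0>\min\{F_1,F_{-1}\}$.

Finally, the logistic curvature $1/(4\cosh^2(\eta/2))$ is even and log-concave, and log-concave designs have all moments. So Theorem~\ref{main} applies to logistic regression.\qed

\end{document}
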